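\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fair Federated Learning with Few Audits:\\ Tight Bounds for Bounded Group Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated solvers for Bounded Group Loss alternate between training on a reweighted objective and \emph{audits}, in which clients report the loss of every protected group. However, existing lower bounds do not say how far extra training can replace auditing. In this work we determine the number of audits required, up to logarithmic factors. For $\mu$-strongly convex, $L$-smooth, $G$-Lipschitz group losses and fairness violation $\varepsilon\le G^2/L$, it is
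$\widetilde\Theta\big((G^2/\mu\varepsilon)^{1/4}+(L/\mu)^{1/3}\big)$.
The lower bound holds for randomized protocols with any polynomial number of training rounds and arbitrary group weights, even when all clients have the same data. The matching algorithm improves on the $\varepsilon^{-2}$ audits of Hu, Wu and Smith, and on the $\varepsilon^{-1/3}$ that follows from the best known methods for minimizing a maximum of losses.
\end{abstract}

\section{Introduction}

Bounded Group Loss (BGL) asks for a model whose loss on each protected group is below a threshold~\cite{adw}. Hu, Wu and Smith~\cite{hws} brought this criterion to federated learning (FL) with a solver, PFFL, that works on two time scales. It trains for $T$ rounds on a weighted sum of group losses, updates the weights using the losses of all $Z$ groups, and repeats this $E$ times. We call the collection of all group losses an \emph{audit}. Audits are the messages that fair FL adds to ordinary FL. Their size grows with the number of groups, and their privacy risk is raised as a concern in~\cite{hws}.

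It is therefore natural to ask how small $E$ can be when $T$ is large. For accuracy $\varepsilon$, the exponentiated gradient update in PFFL uses $\tO(\varepsilon^{-2})$ audits. Under strong convexity, ball acceleration~\cite{tib} lowers this to $\tO(\varepsilon^{-1/3})$. The corresponding rate for matrix games is optimal when training and auditing are charged equally~\cite{ks,wf}, which might suggest that $1/3$ is the final exponent.

In this work we show that the exponent is $1/4$. Table~\ref{tab} states the bounds in terms of
\[
\tau=\frac{G^2}{\mu\varepsilon},\qquad \kappa=\frac L\mu .
\]
Our contributions are as follows:
\begin{itemize}
\item We prove that every protocol with $\mathrm{poly}(\tau,\log Z)$ rounds needs $\Omega(\tau^{1/4}+\kappa^{1/3})$ audits, even if it only has to satisfy the fairness constraints. The first term already arises for regularized linear losses.
\item We deduce that $E$ audits leave a duality gap of order at least $E^{-4}$, however large $T$ is. This limits any improvement of the convergence guarantee in~\cite{hws}.
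\item We give an algorithm with $\tO(\tau^{1/4}+\kappa^{1/3})$ audits and $\tO(\tau^{4/3})$ training rounds. It guarantees both fairness and utility, with no assumption on client heterogeneity.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Audits & Training rounds\\
\midrule
PFFL~\cite{hws} (fixed penalty $B$) & $\tO(\tau^2)$ & polynomial\\
Smoothing~\cite{nesterov} & $\tO(\tau^{1/2})$ & $\tO(\tau^{1/2})$\\
Ball acceleration~\cite{tib} & $\tO(\tau^{1/3})$ & $\tO(\tau^{4/3})$\\
Theorem~\ref{th:upper} & $\tO(\tau^{1/4}+\kappa^{1/3})$ & $\tO(\tau^{5/4}+\tau\kappa^{1/3})$\\
Theorem~\ref{th:lower} (lower bound) & $\Omega(\tau^{1/4}+\kappa^{1/3})$ & any polynomial\\
\bottomrule
\end{tabular}
\caption{Bounds for $\kappa\le\tau$. Results stated for convex losses on a ball of radius $R$ are translated by the usual restarts, which give $R^2\asymp\varepsilon/\mu$.}
\label{tab}
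\end{table}

\section{Background and Related Work}

\textbf{Fair Federated Learning.} The reductions approach~\cite{abdlw,adw} enforces fairness by solving a sequence of reweighted learning problems, and PFFL~\cite{hws} solves each of them with FedAvg. Distributionally robust FL similarly reweights clients~\cite{drfa,scaffpd}. These works bound the number of dual updates made by particular methods. Our lower bound applies to every method built from the same two kinds of messages.

\medskip\noindent\textbf{Minimizing the Maximum Loss.} Building on ball acceleration~\cite{ball}, Carmon, Jambulapati, Jin and Sidford~\cite{tib} use $\tO(\tau^{1/3})$ evaluations of all losses together with polynomially many queries to single losses. They also show that $\Omega(\kappa^{1/3})$ passes are necessary. That proof relies on each query involving one loss, whereas a training round can combine all of them. Closest to our algorithm is their later work~\cite{game}, which attains $\tO(\kappa^{1/3})$ passes by reading the \emph{gradient} of every loss in each pass. In dimension $d$, such a pass has $Zd$ numbers and an audit has $Z$. Our results identify $\tau^{1/4}$ as the price of reporting only values. We borrow from~\cite{game} the idea of predicting losses with a sketch while keeping the iterates independent of it.

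\medskip\noindent\textbf{Matrix-Vector Complexity.} For linear losses $Xw$, an audit computes $Xw$ and a training round computes $X^\top\lambda$. When both are charged, $\widetilde\Theta(\tau^{1/3})$ products are optimal. The upper bounds are due to Karmarkar, O'Carroll and Sidford~\cite{kos,kos2}, and the lower bounds to Kornowski and Shamir~\cite{ks} and, for randomized algorithms, Wu and Fang~\cite{wf}. Polynomially many training rounds would read those hard matrices completely, so a different construction is needed here. Ours places the classical random chain~\cite{ny,tib} inside Gaussian noise. We analyze it with truncated likelihood ratios, a tool used for adaptive matrix-vector queries in~\cite{ser}. We know of no earlier result with the exponent $1/4$ for this problem, in either direction.

\section{Auditing Bounded Group Loss}

In this section we state the learning problem (Section~\ref{sec:setup}) and define the protocols whose cost we study (Section~\ref{sec:model}).

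\subsection{Setup: Group Fair Federated Learning}\label{sec:setup}

Data from $Z$ groups is spread over $K$ clients. Let $F(w)$ be the empirical risk of a model $w\in\R^d$, and let $\ell_a(w)$ be its average loss on group $a$ over all clients. Given a level $\zeta$ and a closed Euclidean ball $W$, the BGL problem is
\begin{equation}\label{eq:bgl}
F^*=\min_{w\in W}F(w)\quad\text{subject to}\quad \br_a(w):=\ell_a(w)-\zeta\le0\quad\text{for all }a\in[Z].
\end{equation}
We call $w$ \emph{$\varepsilon$-fair} if $\max_a\br_a(w)\le\varepsilon$.

\begin{assumption}\label{as:1}
$F,\ell_1,\dots,\ell_Z$ are $\mu$-strongly convex and $L$-smooth on $\R^d$.
\end{assumption}
\begin{assumption}\label{as:2}
Their gradients have norm at most $G$ on $W$.
\end{assumption}

Together these imply that $W$ has radius at most $G/\mu$. Throughout we take $\varepsilon\le G^2/L$, so that $1\le\kappa\le\tau$. The notation $\tO$ hides powers of logarithms of $Z$, $\tau$ and the inverse failure probability.

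\subsection{Formulating the Cost: Training Rounds and Audits}\label{sec:model}

\begin{definition}
In a \emph{training round}, the server chooses $w\in W$ and $\lambda\in\R^{Z+1}$, and learns the value and gradient of $\lambda_0F+\sum_a\lambda_a\ell_a$ at $w$. In an \emph{audit}, it chooses $w\in W$ and learns $F(w),\ell_1(w),\dots,\ell_Z(w)$. An \emph{$(E,Q)$-protocol} is an adaptive, possibly randomized procedure that uses at most $Q$ rounds, at most $E$ of them audits, and outputs a point of $W$.
\end{definition}

\paragraph{Remark.} Each reply is a sum of terms that clients compute locally, so it takes one communication round. When clients hold identical data, as in our hard instances, each local gradient step can be counted as a training round. PFFL is then a protocol with one audit per dual update and one for its final check.

\section{Tight Bounds on the Number of Audits}

We first present the lower bound (Section~\ref{sec:lower}). We then describe an algorithm that attains it (Section~\ref{sec:alg}) and give its guarantees (Section~\ref{sec:guar}).

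\subsection{Lower bound}\label{sec:lower}

\begin{theorem}[Audit Lower Bound]\label{th:lower}
There are absolute constants $c,\tau_0>0$ with the following property. For all $\tau\ge\tau_0$, $1\le\kappa\le\tau$ and $Q\ge1$, there are $Z,d\le\lceil Q\tau\rceil^{18}$ such that every $(E,Q)$-protocol with
\[
E\le c\,(\tau^{1/4}+\kappa^{1/3})
\]
outputs an $\varepsilon$-fair model with probability at most $1/10$ on some feasible instance with $Z$ groups in dimension $d$. The instance satisfies Assumptions~\ref{as:1}--\ref{as:2}, and all its clients hold the same data.
\end{theorem}

Since $\log Z=O(\log(Q\tau))$, the theorem covers every protocol with $\mathrm{poly}(\tau,\log Z)$ rounds. The number of groups has to grow with $Q$, because $Z+1$ training rounds can simulate an audit.

To see where the exponents come from, normalize $\mu=\varepsilon=1$. We force a model of constant norm to follow a chain of $n$ hidden directions. This takes constraints of slope $n^{3/2}$. Hiding such a slope from $n$ audits takes noise that is $\sqrt n$ times larger, so $G\asymp n^2$ and $n\asymp\tau^{1/4}$. Alternatively, each constraint can stay flat until the preceding direction is found. This takes curvature $n^3$ and gives $n\asymp\kappa^{1/3}$.

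The guarantee in~\cite{hws} concerns the Lagrangian $\mathcal G(w;\lambda)=F(w)+\lambda^\top\br(w)$ with $\lambda\ge0$ and $\|\lambda\|_1\le B$. Our construction bounds its duality gap as well.

\begin{corollary}\label{cor:gap}
Let $B\ge12$ and $E,Q\ge1$. For every $(E,Q)$-protocol there is a feasible instance with $\kappa=1$ and $\log Z=O(\log(2EQ))$ on which, with probability at least $9/10$, its output $\bar w$ satisfies, for every admissible $\bar\lambda$,
\[
\max_\lambda\mathcal G(\bar w;\lambda)-\min_w\mathcal G(w;\bar\lambda)=\Omega\Big(\frac{BG^2}{\mu E^4}\Big).
\]
\end{corollary}

Theorem~1 of~\cite{hws} states its dual regret term with $ET$ in the denominator. Taken literally, this would send the gap to zero as $T\to\infty$ with $E$ fixed and $Z=\mathrm{poly}(T)$. The dual variable changes only $E$ times, so in Table~\ref{tab} we read that denominator as $E$. Corollary~\ref{cor:gap} shows that no other protocol can achieve the literal version. Both results are proved in Appendix~\ref{app:lower}.

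\subsection{Algorithm}\label{sec:alg}

We minimize $\Phi=\max_{0\le a\le Z}f_a$ over $W$, where $f_a=\br_a$ for $a\ge1$ and $f_0=F-t$ for a given constant $t$. Let $\Phi^*$ be the minimum. The idea is to spend $m$ audits on a random sketch of all the group gradients at one point. Predicting losses from this sketch in effect replaces $G$ by $G/\sqrt m$. Ball acceleration then needs about $(\tau/m)^{1/3}$ further audits, and the two costs balance at $m=\tau^{1/4}$.

The difficulty is that gradients change as the model moves, and we cannot afford to sketch them in every ball. We instead use a surrogate objective that controls this change by itself. Set
\[
J=\lceil\log_2 2\kappa\rceil,\quad I=(Z+1)(J+1),\quad q=\frac{\log(I+1)}{\log(17/16)},\quad \eta=\frac1{32q},\quad
N=\Big\lceil\Big(\frac{8J\kappa}{\eta^2}\Big)^{1/3}+\sqrt{\frac8\eta}\,\tau^{1/4}\Big\rceil .
\]
A \emph{phase} starts from an interior point $w_0$ of $W$ with $\Phi(w_0)\le\Phi^*+\Delta$, where $\Delta>\varepsilon$. Let $R=\sqrt{2\Delta/\mu}$, $\rho=RN^{-3/2}$ and $\mathcal X=W\cap\mathbb B(w_0,R)$. For $j=0,\dots,J$ define
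\begin{equation}\label{eq:h}
\alpha_j=\frac12+\frac j{2J},\qquad p_j(w)=w_0+\alpha_j(w-w_0),\qquad
h_{a,j}(w)=2^{-j}\big(f_a(p_j(w))-\Phi(w_0)+2\Delta\big).
\end{equation}
We write $i=(a,j)$ for these $I$ indices and $H=\max_ih_i$. If the gradient of $f_a$ has changed much by the point $p_j$, then $f_a$ either has slack there or is large at the farther point $p_{j+1}$. Thus the terms that matter to $H$ have gradients close to the sketched ones.

Finally, we smooth $H$ by independent multipliers $\xi_i\in[1,17/16]$:
\begin{equation}\label{eq:psi}
\Psi(w)=\Ex\max_i\xi_ih_i(w),\qquad \Pr(\xi_i\ge x)=\frac{(I+1)x^{-q}-1}{I}.
\end{equation}
The sketch serves only to shortlist candidates for the maximizing index. Training rounds then identify that index exactly. Algorithm~\ref{alg} summarizes one phase.

\begin{algorithm}[t]
\caption{One phase of fair learning with sketched audits}\label{alg}
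\begin{algorithmic}[1]
\STATE \textbf{Input:} $w_0,\Delta$. Let $S$ be the query budget in Lemma~\ref{lem:ball}, and $m=\lceil8N\log(40S(Z+1))\rceil$.
\STATE Draw $z_1,\dots,z_m\sim\mathcal N(0,I_d)$. Choose $s>0$ with $w_0+sz_k\in W$ and $Ls\|z_k\|^3\le G/\sqrt N$ for all $k$.
\STATE Audit $w_0$ and every $w_0+sz_k$. Set $\hat g_a=\frac1{ms}\sum_k\big(f_a(w_0+sz_k)-f_a(w_0)\big)z_k$.
\STATE Run the method of Lemma~\ref{lem:ball} on $\Psi$, answering it as follows.
\FOR{each center $c$ that it announces}
\STATE Audit $p_0(c),\dots,p_J(c)$ to obtain every $h_i(c)$.
\FOR{each subgradient query $w\in\mathcal X\cap\mathbb B(c,\rho)$}
\STATE Predict $\hat h_{a,j}=h_{a,j}(c)+2^{-j}\alpha_j\ip{\hat g_a}{w-c}$, and draw fresh multipliers $\xi$.
\STATE Form the shortlist $\mathcal C=\{i:\xi_i\hat h_i\ge(1-8\eta)\max_{i'}\xi_{i'}\hat h_{i'}\}$.
\STATE Obtain $h_i(w)$ and $\nabla h_i(w)$ for each $i\in\mathcal C$, with one training round each.
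\STATE Answer $\xi_i\nabla h_i(w)$ for the $i\in\mathcal C$ that maximizes $\xi_ih_i(w)$.
\ENDFOR
\ENDFOR
\RETURN $p_0(\bar x)$, where $\bar x$ is the method's output. (Abort and return $w_0$ if a shortlist is empty or more than $40S$ training rounds are needed.)
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and fairness guarantees}\label{sec:guar}

\begin{theorem}[Convergence Guarantee]\label{th:upper}
Let Assumptions~\ref{as:1}--\ref{as:2} hold. Repeating Algorithm~\ref{alg} finds $w\in W$ with $\Phi(w)\le\Phi^*+\varepsilon$ with probability at least $1-\delta$. It uses $\tO(\tau^{1/4}+\kappa^{1/3})$ audits and $\tO(\tau^{5/4}+\tau\kappa^{1/3})$ training rounds.
\end{theorem}

A binary search over $t$ turns this into a guarantee for Problem~\eqref{eq:bgl}.

\begin{corollary}[Fairness Guarantee]\label{cor:fair}
With the same bounds on audits and training rounds, there is a protocol that returns either null or an $\varepsilon$-fair model. If Problem~\eqref{eq:bgl} is feasible, then with probability at least $1-\delta$ it returns a model $w$ with $F(w)\le F^*+\varepsilon$.
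\end{corollary}

Together with Theorem~\ref{th:lower}, this determines the number of audits up to logarithmic factors for all $1\le\kappa\le\tau$. Each training round involves a single group or $F$, so only the audits need messages of length $Z$. The proofs, in Appendix~\ref{app:upper}, allow a different level for each constraint. They therefore also cover the Conditional BGL of~\cite{hws}.

\section{Conclusions, Limitations, and Future Work}

We have shown that polynomially much training reduces the number of audits for Bounded Group Loss to $\widetilde\Theta(\tau^{1/4}+\kappa^{1/3})$ and no further. The lower bound concerns the two kinds of messages that PFFL uses. It does not bound the number of bits under arbitrary encodings, and we have not optimized its polynomial number of groups. The algorithm assumes exact loss values and carries no formal privacy guarantee. It would be interesting to find the fewest training rounds compatible with the optimal number of audits, and to extend both bounds to noisy reports.

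{\small
\begin{thebibliography}{99}
\bibitem{abdlw} A. Agarwal, A. Beygelzimer, M. Dud\'ik, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.
\bibitem{adw} A. Agarwal, M. Dud\'ik, Z. S. Wu. Fair regression: Quantitative definitions and reduction-based algorithms. ICML, 2019.
\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
\bibitem{tib} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.
\bibitem{game} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.
\bibitem{drfa} Y. Deng, M. M. Kamani, M. Mahdavi. Distributionally robust federated averaging. arXiv:2102.12660, 2021.
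\bibitem{brox} K. Gruntkowska, H. Li, A. Rane, P. Richt\'arik. The ball-proximal (``broximal'') point method. Preprint, 2025.
\bibitem{hws} S. Hu, Z. S. Wu, V. Smith. Fair federated learning via bounded group loss. arXiv:2203.10190, 2022.
\bibitem{kos} I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem{kos2} I. Karmarkar, L. O'Carroll, A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.
\bibitem{ks} G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
\bibitem{mpx} G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y. Nesterov. Smooth minimization of non-smooth functions. Mathematical Programming, 2005.
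\bibitem{rss} A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.
\bibitem{ser} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem{wf} W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
\bibitem{scaffpd} Y. Yu, S. P. Karimireddy, Y. Ma, M. I. Jordan. Scaff-PD: Communication efficient fair and robust federated learning. arXiv:2307.13381, 2023.
\end{thebibliography}
}

\appendix

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We begin with two lemmas on adaptive measurements of a Gaussian vector. The first is standard. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

\begin{lemma}\label{lem:lr}
Suppose a deterministic algorithm makes a bounded number of adaptive linear measurements of $X$, and let $\Pi$ project onto the span of its measurement vectors. Let $P_m$ be the law of its transcript when $X\sim\mathcal N(m,I)$, and let $\mathcal L_m=dP_m/dP_0$. Then
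\[
\mathcal L_m=e^{\ip{\Pi m}{X}-\|\Pi m\|^2/2},\qquad
\mathcal L_m\mathcal L_{m'}=\mathcal L_{m+m'}\,e^{\ip{\Pi m}{\Pi m'}},\qquad
\mathrm{KL}(P_0\|P_m)=\tfrac12\Ex_0\|\Pi m\|^2 .
\]
\end{lemma}
\begin{proof}
By Gram--Schmidt we may take the measurement vectors to be orthonormal. Given the past, the measurement along the next vector $b$ has law $\mathcal N(\ip bm,1)$. Multiplying the density ratios gives the first identity, which implies the second. The chain rule for relative entropy gives the third.
\end{proof}

\begin{lemma}[One planted row is invisible]\label{lem:row}
Fix $z\in\R^d$ with $\|z\|^2\le d$. A deterministic algorithm accesses $X\in\R^{A\times d}$ for at most $M$ rounds, each returning a product $Xv$ or $X^\top\lambda$. Suppose the span $V$ of its vectors $v$ always satisfies $\|\Pi_Vz\|\le1$. Let $P_0$ be the law of its transcript for standard Gaussian $X$, and $\bar P$ the law when $z$ is added to a uniformly random row. If $\theta:=(M^2d^2/A)^{1/3}\le1$, then $\mathrm{TV}(P_0,\bar P)\le4\sqrt\theta$.
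\end{lemma}
\begin{proof}
After round $t$, the measured subspace is an orthogonal sum $(\R^A\otimes V_t)\oplus\mathcal S_t$, where $V_t$ is the span of the vectors $v$ so far and $\dim\mathcal S_t\le Md$. The matrices $m_a=e_az^\top$ are orthogonal and have squared norm at most $d$. Hence $\sum_a\|\Pi_{\mathcal S_t}m_a\|^2\le Md^2$.

Call row $a$ \emph{exposed} if $\|\Pi_{\mathcal S_t}m_a\|^2>\theta$ for some $t$. Any run exposes at most $M^2d^2/\theta=\theta^2A$ rows. If neither $a$ nor $b$ is exposed, then
\begin{equation}\label{eq:overlap}
\ip{\Pi m_a}{\Pi m_b}\le\one[a=b]\,\|\Pi_Vz\|^2+\theta\le\one[a=b]+\theta .
\end{equation}
Fix $a$, and stop the algorithm just before answering the first query that exposes $a$. The stopped transcript determines whether $a$ is exposed. By Lemma~\ref{lem:lr} and \eqref{eq:overlap}, its likelihood ratio has second moment at most $e^2$. Cauchy--Schwarz gives $P_{m_a}(a\text{ exposed})\le e\sqrt{P_0(a\text{ exposed})}$. By concavity, the average of this over $a$ is at most $e\theta$.

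Now consider the unstopped algorithm, and let $\bar{\mathcal L}=\frac1A\sum_a\mathcal L_{m_a}\one[a\text{ not exposed}]$. Then $\bar{\mathcal L}\le d\bar P/dP_0$ and $\Ex_0\bar{\mathcal L}\ge1-e\theta$. Since $\Ex_0\mathcal L_{m_a+m_b}=1$, Lemma~\ref{lem:lr} and \eqref{eq:overlap} give $\Ex_0\bar{\mathcal L}^2\le e^\theta+e^2/A\le1+10\theta$. Therefore
\[
\mathrm{TV}(P_0,\bar P)\le\Ex_0(1-\bar{\mathcal L})_+\le\sqrt{10\theta+2e\theta}\le4\sqrt\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Rescale the model and the losses so that $\mu=\varepsilon=1$, $G=\sqrt\tau$ and $L=\kappa$. Let $W=\mathbb B(0,\sqrt\tau/2)$. For a small absolute constant $c'\le1$, set
\[
n=\big\lfloor c'\max\{\tau^{1/4},\kappa^{1/3}\}\big\rfloor,\qquad M=\lceil Q\tau\rceil,\qquad A=M^{16},\qquad\Lambda=16n^{3/2}.
\]
Below, $o(1)$ is as $\tau\to\infty$, uniformly in $Q$ and $\kappa$. With $c=c'/4$ and $\tau_0$ large, we have $E\le n-1$. Append audits so that the output is the point of audit number $n$. There are then at most $Q+n\le M$ rounds.

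We use one of two random instances, according to which term defines $n$. In both,
\[
\br_a(w)=\tfrac12\|w\|^2-5+g_a(w).
\]
Every client holds one example from each group $a$, with loss $\zeta+\br_a$, so $F$ is the average of the group losses. There are hidden vectors $u_0,\dots,u_n$, and we write $y_t=\Lambda\ip{u_t}w$. Two special groups have $g=0$ and $g=16n-y_0$. The other groups are arranged in levels $t=1,\dots,n$. Any $1$-fair model satisfies $g_a(w)\le6$ for all $a$, and the special groups give $\|w\|\le4$ and $y_0\ge16n-6$.

Call an instance \emph{valid} if it is feasible, satisfies Assumptions~\ref{as:1}--\ref{as:2}, and forces $y_{t-1}-y_t\le9$ for all $t$ at every $1$-fair model. On a valid instance, every $1$-fair model has
\begin{equation}\label{eq:end}
\|w\|\le4\quad\text{and}\quad y_n\ge7n-6>1 .
\end{equation}
We show that the instance is valid with probability $1-o(1)$, while the output satisfies \eqref{eq:end} with probability $o(1)$. The theorem then follows by averaging.

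\paragraph{Instance 1 ($\tau^{1/4}\ge\kappa^{1/3}$).}
Let $d=M^2$, $\Gamma=72n^2$, $k=64\Gamma^2$ and $\sigma=\Gamma/\sqrt d$. Draw the $u_t$ independently from $\mathcal N(0,I_d/d)$. Each level has $k$ batches of $A$ groups, so $Z=2+nkA\le M^{18}$. In each batch, one independently and uniformly chosen group is \emph{planted}. For a group $a$ in level $t$, draw $\omega_a\sim\mathcal N(0,I_d)$ independently and set
\[
g_a(w)=\sigma\ip{\omega_a}w+\one[a\text{ planted}]\,(y_{t-1}-y_t).
\]

\emph{Validity.} Let $w^*$ be the solution of $y_0=\dots=y_n=16n$ with least norm. It is independent of the $\omega_a$. By Gaussian concentration and a union bound, the following hold with probability $1-o(1)$:
\begin{enumerate}
\item[(i)] the singular values of $[u_0,\dots,u_n]$ lie in $[1/2,2]$, so $\|w^*\|\le2\sqrt{(n+1)/n}\le3$;
\item[(ii)] $\|\omega_a\|\le2\sqrt d$ and $|\ip{\omega_a}{w^*}|\le1/(2\sigma)$ for all $a$ (note that $1/\sigma\ge\sqrt M/72$);
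\item[(iii)] in each level, the mean of $\omega_a$ over the $k$ planted groups has norm at most $2\sqrt{d/k}=1/(4\sigma)$.
\end{enumerate}
Then $g_a(w^*)\le1/2$ for all $a$, so $w^*$ is feasible. Every loss has Hessian $I_d$. Its gradient on $W$ has norm at most $\sqrt\tau/2+2\Gamma+4\Lambda\le\sqrt\tau$ when $c'$ is small. At a $1$-fair model, averaging $g_a\le6$ over the planted groups of level $t$ and using (iii) gives $y_{t-1}-y_t\le7$.

\emph{Progress.} Let $V_j$ be the span of the first $j$ audit points. Call audit $j$ \emph{early} if $\|\Pi_{V_j}u_t\|^2>5n/d$ for some $t\ge j$. If audit $n$ is not early and the output has norm at most $4$, then $y_n\le4\Lambda\sqrt{5n/d}=O(n^2/M)=o(1)$. So \eqref{eq:end} requires an early audit.

Let $\mathcal B_j$ be the event that audit $j$ is the first early one. Fix $j$, the protocol's coins, and vectors $u_t$ of norm at most $2$. Stop the protocol, without answering, as soon as it requests audit $j$ or an early audit. The stopped run determines $\mathcal B_j$. The span $V$ of its answered audit points satisfies $\|\Pi_Vu_t\|^2\le5n/d$ for all $t\ge j-1$.

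Consider one batch in a level $t\ge j$, and condition on all other batches. The slopes of this batch, divided by $\sigma$, form a standard Gaussian matrix $X$ with $z=\Lambda(u_{t-1}-u_t)/\sigma$ added to a random row. An audit can be simulated by one product $Xv$, and a training round by one product $X^\top\lambda$. Moreover,
\[
\|\Pi_Vz\|^2\le\frac{20n\Lambda^2}{\Gamma^2}=\frac{5120}{5184}<1,\qquad \|z\|^2\le\frac{16\Lambda^2d}{\Gamma^2}\le d .
\]
Here $M^2d^2/A=M^{-10}$. By Lemma~\ref{lem:row}, deleting the planted term from this batch changes the probability of $\mathcal B_j$ by at most $4M^{-5/3}$.

Delete the at most $nk$ planted terms in levels $t\ge j$ in this way, one at a time. The resulting instance does not involve $u_j,\dots,u_n$. In the unstopped run on it, $V_j$ is therefore independent of these vectors. Since $\dim V_j\le n$ and $\Pr(\chi^2_n>5n)\le e^{-n}$, audit $j$ is early with probability at most $ne^{-n}$. Averaging over the $u_t$ and summing over $j$, we get
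\[
\Pr(\text{some audit is early})\le\Pr\big(\max_t\|u_t\|>2\big)+n^2e^{-n}+4n^2kM^{-5/3}=o(1),
\]
because $n^2k=O(n^6)=O(M^{3/2})$.

\paragraph{Instance 2 ($\kappa^{1/3}>\tau^{1/4}$).}
Let $D=M^8$ and $d=1+nD$. One standard basis vector is $u_0$, and the others form $n$ blocks of size $D$. Level $t$ consists of $A$ groups $(t,a)$. Assign to each a basis vector $v_{t,a}$ of block $t$, using each vector $A/D$ times. Draw $a_t\in[A]$ uniformly and $\omega_{t,a}\sim\mathcal N(0,1)$, all independently, and set $u_t=v_{t,a_t}$.

Let $\psi(s)$ equal $0$ for $s\le1$, $(s-1)^2/2$ for $1\le s\le2$, and $s-3/2$ for $s\ge2$. It is convex, nondecreasing, $1$-Lipschitz and $1$-smooth, and $s-3/2\le\psi(s)\le s_+$. Define
\[
g_{t,a}(w)=c_{t,a}\,\psi\big(\psi(y_{t-1})-\Lambda\ip{v_{t,a}}w\big),\qquad
c_{t,a}=\frac1{8n}+\frac{\omega_{t,a}}M+\one[a=a_t].
\]

\emph{Validity.} With probability $1-o(1)$, all $|\omega_{t,a}|\le M/(8n)$. Then $c_{t,a_t}\in[1,2]$, and the other coefficients lie in $[0,1/(4n)]$. The map $(x,y)\mapsto\psi(\psi(x)-y)$ is convex, $\sqrt2$-Lipschitz and $3$-smooth. For small $c'$, every loss therefore has smoothness at most $1+6\Lambda^2\le\kappa$, and gradient norm at most $\sqrt\tau/2+3\Lambda\le\sqrt\tau$ on $W$.

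At $w^*=n^{-1/2}\sum_tu_t$ we have $\frac12\|w^*\|^2\le1$ and $y_t=16n$ for all $t$. Thus $g_{t,a_t}=0$ and all other $g_{t,a}\le4$, so $w^*$ is feasible. Finally, $g_{t,a_t}(w)\le6$ implies $y_{t-1}-y_t\le9$.

\emph{Progress.} Say that $w$ \emph{touches} a basis vector $v$ if $\Lambda|\ip vw|>1$. A point of $W$ touches at most $\Lambda^2\tau/4\le M^2$ basis vectors. Let stage $j$ consist of the rounds after audit $j-1$, up to and including audit $j$. Call stage $j$ \emph{early} if one of its queries touches some $u_t$ with $t\ge j$. If the output satisfies \eqref{eq:end}, then stage $n$ is early. Let $\mathcal B_j$ be the event that stage $j$ is the first early one.

Fix $j$ and consider a modified run. In it, $\psi(y_{t-1})$ is replaced by $0$ in all levels $t>j$. It stops, without answering, at audit $j$ or at any audit that touches $u_{j-1}$. On $\mathcal B_j$, no query before stage $j$ touches $u_{j-1},\dots,u_n$. The true and modified runs therefore make the same queries, up to and including the first that touches one of $u_j,\dots,u_n$. It suffices to bound the probability that the modified run makes such a query.

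Condition on the coins and on the levels below $j$. The modified run makes linear measurements of the vector $\omega+m$, indexed by the pairs $(t,a)$ with $t\ge j$, where $m=M\sum_{t\ge j}e_{(t,a_t)}$. It depends on $a_j,\dots,a_n$ only through these measurements. A training round makes at most $d+1$ of them. An answered audit involves $c_{t,a}$ only if its point touches $v_{t,a}$, so it makes at most $M^2A/D=M^{10}$. The measured subspace thus has dimension at most $2M^{11}$.

Compare this with the experiment in which $m$ is replaced by $0$. There the transcript is independent of $a_j,\dots,a_n$. By Lemma~\ref{lem:lr}, the relative entropy between the two joint laws of the transcript and $(a_j,\dots,a_n)$ is
\[
\tfrac12\Ex_0\|\Pi m\|^2\le\frac{nM^2}2\sum_{t\ge j}\Ex_0\|\Pi e_{(t,a_t)}\|^2=\frac{nM^2}{2A}\,\Ex_0\operatorname{tr}\Pi\le\frac n{M^3}\le\frac1{M^2}.
\]
When $m=0$, some query touches one of $u_j,\dots,u_n$ with probability at most $M\cdot M^2/D=M^{-5}$. Pinsker's inequality gives $\Pr(\mathcal B_j)\le2/M$. Summing over $j\le n\le M^{1/3}$ gives $o(1)$, as required.
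\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Choose $\varepsilon$ so that $\tau=\max\{\tau_0,(E/c)^4\}$, take $\kappa=1$, and use Instance~1 with the normalization above. The average slope of the functions $g_a$ has norm $O(\Gamma/\sqrt Z+\Lambda/A)\le1$ with probability $1-o(1)$. Add this to the definition of validity. Then $F\ge\zeta-6$ everywhere, while $\min_w\mathcal G(w;\bar\lambda)\le F(w^*)\le\zeta$. If $\bar w$ is not $1$-fair, the gap is therefore at least $B-6\ge B/2$. In the original units this is $B\varepsilon/2=BG^2/(2\mu\tau)$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We analyze one phase through four lemmas, using the notation of Section~\ref{sec:alg}. By strong convexity, $\mathcal X$ contains the minimizer $w^*$ of $\Phi$ over $W$. Since $GR/\Delta\le2\sqrt\tau$, the choice of $N$ gives
\begin{equation}\label{eq:N}
\frac{2JL\rho^2}\eta\le\frac{\eta\Delta}2,\qquad\frac{2G\rho}{\sqrt N}=\frac{2GR}{N^2}\le\frac{\eta\Delta}2 .
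\end{equation}

\begin{lemma}[Surrogate]\label{lem:sur}
For all $w\in\mathcal X$ and all $i$:
\begin{enumerate}
\item[(a)] $H(w)\ge\Delta$, and $\Psi(w_0)-\min_{\mathcal X}\Psi\le2\Delta$;
\item[(b)] if $\Psi(w)\le\min_{\mathcal X}\Psi+\Delta/8$, then $\Phi(p_0(w))\le\Phi^*+3\Delta/4$;
\item[(c)] $\|\nabla h_i(w)-\nabla h_i(w_0)\|^2\le4JL\,(2H(w)-h_i(w))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The terms with $j=0$ give $H(w)\ge\Phi(p_0(w))-\Phi(w_0)+2\Delta\ge\Delta$. Hence $H\le\Psi\le\frac{17}{16}H$ on $\mathcal X$. The second claim follows from $H(w_0)=2\Delta$.

(b) Let $g=\Phi(w_0)-\Phi^*\in[0,\Delta]$. By convexity $\Phi(p_j(w^*))\le\Phi(w_0)-g/2$, so $H(w^*)\le2\Delta-g/2$. Thus $H(w)\le\frac{17}{16}H(w^*)+\Delta/8\le2\Delta-g/2+\Delta/4$. The terms with $j=0$ now give $\Phi(p_0(w))\le\Phi^*+g/2+\Delta/4$.

(c) Let $i=(a,j)$, $\varphi=f_a-\Phi(w_0)+2\Delta$ and $p_j=p_j(w)$. Put $v=\nabla\varphi(p_j)-\nabla\varphi(w_0)$, so that the left side of (c) is at most $4^{-j}\|v\|^2$. If $j=J$, this is at most $4^{-J}L^2R^2=4^{-J}2\kappa L\Delta\le L\Delta$, and (c) follows from (a).

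If $j<J$, then $p_j=\beta w_0+(1-\beta)p_{j+1}$ with $\beta\ge1/(2J)$. Since $\varphi$ is convex and $L$-smooth,
\[
\varphi(w_0)\ge\varphi(p_j)+\ip{\nabla\varphi(p_j)}{w_0-p_j}+\frac{\|v\|^2}{2L},\qquad
\varphi(p_{j+1})\ge\varphi(p_j)+\ip{\nabla\varphi(p_j)}{p_{j+1}-p_j}.
\]
Both left sides are at most $2^{j+1}H(w)$. Averaging with weights $\beta$ and $1-\beta$ cancels the inner products and gives $\|v\|^2\le4JL\,2^j(2H(w)-h_i(w))$.
\end{proof}

\begin{lemma}[Prediction]\label{lem:pred}
Let $c,w\in\mathcal X$ with $\|w-c\|\le\rho$, and suppose that
\begin{equation}\label{eq:sketch}
|\ip{\hat g_a-\nabla f_a(w_0)}{w-c}|\le2G\rho/\sqrt N\quad\text{for all }a .
\end{equation}
Then for any multipliers $\xi$, the shortlist $\mathcal C$ contains every index attaining $Y=\max_i\xi_ih_i(w)$. Moreover, $\mathcal C\subseteq\mathcal T:=\{i:\xi_ih_i(w)\ge(1-16\eta)Y\}$.
\end{lemma}
\begin{proof}
Write $h_i=h_i(w)$ and $H=H(w)$. Expand $h_i(c)$ to first order at $w$, and apply Lemma~\ref{lem:sur}(c) and \eqref{eq:sketch}. Together with AM--GM and \eqref{eq:N}, this gives
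\begin{align*}
|\hat h_i-h_i|&\le\frac{L\rho^2}2+\rho\sqrt{4JL(2H-h_i)}+\frac{2G\rho}{\sqrt N}\\
&\le\eta(2H-h_i)+\frac{2JL\rho^2}\eta+\frac{2G\rho}{\sqrt N}\le\eta(3H-h_i).
\end{align*}
If $h_i\ge0$, the error is at most $3\eta H$. If $h_i<0$, then $\hat h_i\le3\eta H$. Since $0<H\le Y$ and $\xi_i\le17/16$, in both cases $|(\xi_i\hat h_i)_+-(\xi_ih_i)_+|\le4\eta Y$.

Hence $\hat Y=\max_i\xi_i\hat h_i$ is within $4\eta Y$ of $Y$. A maximizing index has $\xi_i\hat h_i\ge(1-4\eta)Y\ge(1-8\eta)\hat Y$, so it lies in $\mathcal C$. Every $i\in\mathcal C$ has $(\xi_ih_i)_+\ge(1-8\eta)(1-4\eta)Y-4\eta Y\ge(1-16\eta)Y$.
\end{proof}

The next lemma adapts the bound on near ties under exponential shifts from~\cite{mpx}.

\begin{lemma}[Few near ties]\label{lem:ties}
For each fixed $w\in\mathcal X$, the maximizing index is almost surely unique and $\Ex|\mathcal T|\le4$.
\end{lemma}
\begin{proof}
Only indices with $h_i=h_i(w)>0$ can lie in $\mathcal T$, and ties among them have probability zero. Let $b=1-16\eta=1-1/(2q)$, so that $b^{-q}\le2$. For real $x$ we have $\Pr(\xi_i\ge x)+1/I=\frac{I+1}I[x]^{-q}$, where $[x]$ is $x$ clipped to $[1,17/16]$. Since $[bx]\ge b[x]$,
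\[
\Pr(\xi_i\ge bx)\le2\big(\Pr(\xi_i\ge x)+1/I\big).
\]
Condition on the other multipliers and take $x=\max_{i'\ne i}\xi_{i'}h_{i'}/h_i$. This gives $\Pr(i\in\mathcal T)\le2\Pr(i\text{ is the maximizer})+2/I$. Summing over $i$ finishes the proof.
\end{proof}

The last lemma is a form of ball acceleration~\cite{ball,tib}, and its inner loop uses the distance decrease of ball-constrained steps~\cite{brox}. We include a proof of the version that we need.

\begin{lemma}[Ball acceleration]\label{lem:ball}
Suppose we can draw unbiased stochastic subgradients of $\Psi$ with norm at most $2G$. There is a method that runs at most $384N$ blocks and, with probability at least $0.9$, outputs $\bar x\in\mathcal X$ with $\Psi(\bar x)\le\min_{\mathcal X}\Psi+\Delta/8$. Each block announces a center $c\in\mathcal X$ and then queries only in $\mathcal X\cap\mathbb B(c,\rho)$. The total number of queries is at most $S=O(N(\tau+N^2)\log N)$.
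\end{lemma}
\begin{proof}
Set $\gamma=N^2\Delta/R^2$ and $\nu=R/(256N^2)$. Let $u$ minimize $\Psi$ on $\mathcal X$, and subtract a constant so that $\Psi(u)=0$. Define
\[
\Psi_\gamma(y)=\min_{w\in\mathcal X}\Big\{\Psi(w)+\frac\gamma2\|w-y\|^2\Big\},
\]
with minimizer $\operatorname{prox}(y)$. This function is convex, its gradient is $\gamma(y-\operatorname{prox}(y))$, and $\Psi_\gamma(u)=0$.

\emph{Outer loop.} Start with $x_0=\hat x_0=v_0=w_0$. For $t=0,\dots,64N-1$, let
\[
y_t=(1-\tfrac1N)x_t+\tfrac1Nv_t,\qquad\hat x_{t+1}=\operatorname{prox}(y_t).
\]
The inner loop finds $x_{t+1}\in\mathcal X$ within distance $\nu$ of $\hat x_{t+1}$. Let $v_{t+1}$ be the projection of $v_t-\frac N4(y_t-x_{t+1})$ onto $\mathcal X$. The output $\bar x$ is the average of $x_1,\dots,x_{64N}$.

Write $e_t=\Psi(\hat x_t)\ge0$, $s_t=\|y_t-\hat x_{t+1}\|$ and $D_t=\|v_t-u\|^2$. Then $\Psi_\gamma(y_t)=e_{t+1}+\gamma s_t^2/2$ and $\Psi_\gamma(x_t)\le e_t+\gamma\nu^2/2$. Convexity and nonexpansiveness of the projection give, respectively,
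\begin{align*}
\Psi_\gamma(y_t)&\le(1-\tfrac1N)\Psi_\gamma(x_t)+\tfrac\gamma N\ip{y_t-\hat x_{t+1}}{v_t-u},\\
\ip{y_t-x_{t+1}}{v_t-u}&\le\tfrac2N(D_t-D_{t+1})+\tfrac N4(s_t^2+\nu^2).
\end{align*}
The two inner products differ by at most $2\nu R$. Since $\frac34\gamma\nu^2+2\gamma\nu R/N\le3\Delta/(256N)$, we obtain
\[
e_{t+1}+\frac\gamma4s_t^2\le\Big(1-\frac1N\Big)e_t+\frac{2\Delta}{R^2}(D_t-D_{t+1})+\frac{3\Delta}{256N}.
\]
We have $e_0\le2\Delta$ and $D_0\le R^2$. Summing, for every $T\le64N$,
\begin{equation}\label{eq:pot}
\frac1N\sum_{t=1}^Te_t+\frac\gamma4\sum_{t=0}^{T-1}s_t^2\le5\Delta .
\end{equation}
The left side does not depend on $x_T$, so \eqref{eq:pot} holds as soon as $x_1,\dots,x_{T-1}$ are accurate. It gives $\sum_ts_t^2\le20N\rho^2$ and $s_t\le5R/N$. As $\Psi$ is $2G$-Lipschitz, \eqref{eq:pot} and \eqref{eq:N} also give $\Psi(\bar x)\le5\Delta/64+2G\nu\le\Delta/8$.

\emph{Inner loop.} Fix $t$, write $\hat x=\hat x_{t+1}$, and set $c_0=y_t$. Block $k$ has center $c_k$. It finds $c_{k+1}\in\mathcal X$ within distance $\nu$ of the minimizer $c_k^*$ of $\Psi+\frac\gamma2\|\cdot-y_t\|^2$ on $\mathcal X\cap\mathbb B(c_k,\rho)$. If $\|c_{k+1}-c_k\|\le\rho/2$, then the ball constraint is inactive and $c_k^*=\hat x$, so we return $x_{t+1}=c_{k+1}$.

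Otherwise $\|c_k^*-c_k\|\ge\rho/3$. Either $c_k^*=\hat x$, or the ball constraint has a positive multiplier. In the latter case, $c_k-c_k^*$ is a positive multiple of a subgradient at $c_k^*$ of the objective restricted to $\mathcal X$. In both cases $\ip{c_k-c_k^*}{\hat x-c_k^*}\le0$, so $\|c_k^*-\hat x\|^2\le\|c_k-\hat x\|^2-\rho^2/9$. Inductively $\|c_k-\hat x\|\le s_t\le5R/N$. Since $\nu R/N=\rho^2/256$,
\[
\|c_{k+1}-\hat x\|^2\le\|c_k-\hat x\|^2-\frac{\rho^2}9+\frac{11\rho^2}{256}\le\|c_k-\hat x\|^2-\frac{\rho^2}{16}.
\]
Step $t$ thus takes at most $1+16s_t^2/\rho^2$ blocks, and all steps together take at most $384N$. The method returns $w_0$ if it would exceed this number.

\emph{One block.} All points of a block lie within $2s_t+\rho\le11R/N$ of $y_t$. The objective is $\gamma$-strongly convex, and its stochastic subgradients there have norm at most $G'=2G+11N\Delta/R$. By \cite[Lemma~1]{rss}, the $l$-th iterate of projected stochastic gradient descent with step sizes $1/(\gamma l)$ has mean squared distance at most $4G'^2/(\gamma^2l)$ from the minimizer. So $O(G'^2/(\gamma\nu)^2)=O(\tau+N^2)$ steps reach distance $\nu/3$ with probability at least $2/3$.

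Run $O(\log N)$ independent copies, and select one that is within $2\nu/3$ of more than half of them (any copy, if none is). By Hoeffding's inequality, it is within $\nu$ of $c_k^*$ except with probability $1/(3840N)$. A union bound over the blocks finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Consider an \emph{ideal run} of Lemma~\ref{lem:ball}, in which a query $w$ is answered by $\xi_i\nabla h_i(w)$ for the index $i$ that maximizes $\xi_ih_i(w)$ over all $I$ indices. This is an unbiased subgradient of $\Psi$ with norm at most $2G$. The ideal run is independent of $z_1,\dots,z_m$.

For fixed vectors $g,v$, polarization and the bound $\Pr(|\chi^2_m/m-1|>x)\le2e^{-mx^2/8}$ for $0<x<1$ give
\[
\Pr\Big(\Big|\frac1m\sum_k\ip g{z_k}\ip v{z_k}-\ip gv\Big|>\frac{\|g\|\|v\|}{\sqrt N}\Big)\le4e^{-m/(8N)}.
\]
By smoothness and the choice of $s$, the vector $\hat g_a$ is within $G/\sqrt N$ of $\frac1m\sum_k\ip{\nabla f_a(w_0)}{z_k}z_k$. Take a union bound over the $Z+1$ functions and the $S$ queries. With probability at least $0.9$, \eqref{eq:sketch} holds at every query of the ideal run. By Lemma~\ref{lem:ties} and Markov's inequality, with probability at least $0.9$ the sets $\mathcal T$ of the ideal run have total size at most $40S$.

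On these two events, Lemma~\ref{lem:pred} shows by induction that Algorithm~\ref{alg} reproduces the ideal run and does not abort. By Lemmas~\ref{lem:ball} and~\ref{lem:sur}(b), it returns a point with $\Phi\le\Phi^*+3\Delta/4$ with probability at least $0.7$. Its output is always interior to $W$, being $w_0$ or the midpoint of $w_0$ and a point of $W$. It uses at most $m+1+384N(J+1)=\tO(N)$ audits. Since $\kappa\le\tau$ gives $N^2=\tO(\tau)$, it uses at most $40S=\tO(N\tau)$ training rounds.

Start at the center of $W$ with $\Delta=G^2/\mu$. In each phase, run Algorithm~\ref{alg} independently $O(\log(2\tau/\delta))$ times, audit the outputs, keep the best, and multiply $\Delta$ by $3/4$. After $O(\log2\tau)$ phases we have $\Delta\le\varepsilon$, and all phases succeed with probability at least $1-\delta$. Since $N=\tO(\tau^{1/4}+\kappa^{1/3})$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fair}]
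All values of $F$ on $W$ lie within $G^2/\mu$ of its value at the center. For $t$ in this interval, apply Theorem~\ref{th:upper} with accuracy $\varepsilon/2$, audit the output, and \emph{accept} $t$ if the output has $\Phi\le\varepsilon/2$. Return null if the upper endpoint is rejected. Otherwise bisect, keeping an accepted upper endpoint $t_+$ and a lower endpoint $t_-$ that is either rejected or the initial one. Once $t_+-t_-\le\varepsilon/2$, return the model $w$ found for $t_+$. This model is always $\varepsilon$-fair.

There are $O(\log2\tau)$ calls, and we choose their failure probabilities to sum to $\delta$. If Problem~\eqref{eq:bgl} is feasible and all calls succeed, then every tested $t\ge F^*$ is accepted, because $\Phi^*\le0$ for such $t$. Hence a model is returned, $t_-\le F^*$, and $F(w)\le t_++\varepsilon/2\le F^*+\varepsilon$.
\end{proof}

\end{document}
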